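# Compacting pairwise cuts: nearly optimal linear formulations for generalized Steiner networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cut relaxation of the generalized Steiner network problem asks for edge capacities that meet a connectivity requirement for each pair of vertices. On the complete graph with $n$ vertices and $k$ terminals, its usual compact formulation has $\Theta(kn^2)$ variables and constraints. We give an exact formulation, for arbitrary requirements, with $O(kn^2)$ nonnegative variables and only $O(n^2)$ further constraints. This answers a question of Carr, Konjevod, Little, Natarajan and Parekh. We then show that the total size is nearly optimal: for $k\le n/3$ disjoint pairs with unit requirements, every exact linear formulation has $\Omega(kn^2/\log^3 n)$ inequalities. No symmetry is assumed. The worst-case extension complexity of the relaxation is therefore $n^3$, up to a factor $O(\log^3 n)$. The same holds for the dominant of the generalized Steiner cuts, for the subtour relaxation of the prize-collecting traveling salesman problem, and for the cone in which all $\binom n2$ requirements are variables. The lower bound does not cover global minimum cut.

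## 1 Introduction

The size of the smallest linear program describing a polyhedron is a measure of complexity in its own right. Yannakakis [17] expressed it in terms of nonnegative matrix factorizations, and this view led to exponential lower bounds for the traveling salesman and matching polytopes [6, 16]. Less is known about polyhedra that do have compact formulations. For them the question is the degree of the polynomial, and often the only known lower bound is the dimension.

Connectivity constraints are a central example. They have exponentially many members, and the standard way to make them compact is to introduce one flow for each connection to be certified. This multiplies the size of the program by the number of terminals. It is natural to ask how much of that factor is necessary.

The question has received the most attention for spanning trees, where Martin's formulation [13] has cubic size. Pokutta [15] proved that this is optimal among symmetric formulations. Without symmetry, Pelleriti and Pokutta [14] proved a lower bound of $\Omega(n^2\log n)$, and a revision of their preprint announces a near-cubic bound. We know of no reduction that transfers these bounds to the undirected cut relaxations of network design, which are the subject of this paper.

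### 1.1 Generalized Steiner cuts

Let $(V,E)$ be the complete graph on $n$ vertices. For capacities $x\in\mathbb R^E_+$, let $\lambda_x(s,t)$ be the minimum capacity of a cut separating $s$ from $t$. Given requirements $r\in\mathbb R_+^E$, the *cut relaxation* of the generalized Steiner network problem is

$$P(r)=\{x\in\mathbb R^E_+ \mid \lambda_x(s,t)\ge r_{st}\ \text{ for all } st\in E\}.$$

A *terminal* is an end of a pair with positive requirement. With upper bounds on $x$ added, this is the linear program behind Jain's iterative rounding algorithm [10].

Its separation problem concerns the cuts that separate at least one pair from a nonempty set $D\subseteq E$. These *generalized Steiner cuts* have the dominant

$$C(D)=\operatorname{conv}\{\chi^{\delta(S)}\mid \delta(S)\cap D\ne\emptyset\}+\mathbb R^E_+ .$$

When $D$ is connected, this is the Steiner cut dominant studied by Conforti and Kaibel [4]. When $D=E$, it is the polyhedron of the global minimum cut problem. Letting the requirements vary gives the *connectivity cone*

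$$K_n=\{(x,r)\in\mathbb R_+^E\times\mathbb R_+^E\mid x\in P(r)\}.$$

Carr, Konjevod, Little, Natarajan and Parekh [3] used splitting-off to formulate global minimum cut with $O(n^2)$ variables and $O(n^3)$ constraints. Dually, they enforced uniform connectivity with $O(n^2)$ constraints and $O(n^3)$ variables. They noted that Steiner cuts can be modeled as well, and closed by asking whether their relaxation extends to generalized Steiner networks.

### 1.2 Our results

We answer that question and determine the worst-case size of these formulations up to a polylogarithmic factor. An $M\times N$ formulation has $N$ variables and $M$ constraints other than nonnegativity.

**Theorem 1.** *For every requirement vector $r$ with $k\ge2$ terminals, $P(r)$ has an $O(n^2)\times O(kn^2)$ formulation. For every nonempty set $D$ of pairs with $k$ ends in total, $C(D)$ has an $O(kn^2)\times O(n^2)$ formulation.*

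When the requirements are variables, using one flow per pair gives size $\Theta(n^4)$. We save a factor of $n$.

**Theorem 2.** *The cone $K_n$ has an $O(n^2\log n)\times O(n^3)$ formulation.*

Thus a single program of cubic size computes all $\binom n2$ minimum cut values of a graph: fix $x$ and maximize $\sum r_{st}$.

Our main result is a nearly matching lower bound. It holds already for the Steiner forest problem.

**Theorem 3.** *Let $D$ consist of $k$ disjoint pairs, where $1\le k\le n/3$, and let $r=\chi^D$. Every formulation of $P(r)$, of $P(r)\cap[0,1]^E$, or of $C(D)$ has $\Omega(kn^2/\log^3n)$ inequalities. Consequently, every formulation of $K_n$ has $\Omega(n^3/\log^3 n)$ inequalities.*

So the factor $k$ can be removed from the number of constraints, but essentially not from the total size. We know of no earlier lower bound for these polyhedra beyond their dimension. Section 5 gives the same cubic bounds for prize-collecting tours.

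The formulation of [3] eliminates vertices in one fixed order and checks that each is well connected to those that remain. With pairwise requirements, a vertex must instead reach a particular partner. We therefore let the elimination branch: we halve the set of pairs and, for each half, split off the vertices it does not need. The same recursion has been used with Schur complements to compute effective resistances [5]. Splitting-off was applied to network design relaxations by Goemans and Bertsimas [8].

The lower bound uses cycles in which two arms of terminals meet at a single edge. The double brooms of [14] also divide the vertices randomly between two sides of a short spine. In our instances a terminal pair can be taken off the cycle, after which it may lie on either side of a cut at no cost. We choose the pairs to take off *after* seeing the formulation.

### 1.3 Preliminaries

For $A\subseteq V$, let $E(A)$ be the set of pairs in $A$. A vector indexed by $E(A)$ is extended by zeros when necessary. We write $\delta(S)$ for the set of pairs with exactly one end in $S$, $x(F)$ for $\sum_{e\in F}x_e$, and $\chi^F$ for the incidence vector of $F$. We put $[k]=\{1,\dots,k\}$. Logarithms are to base 2.

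A *formulation* of a polyhedron is a system of linear equations and inequalities whose solution set projects onto it. In lower bounds we count all inequalities, including nonnegativity, and allow any number of equations and variables. An $M\times N$ formulation has at most $M+N$ inequalities.

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

## 2 Compact relaxations for network design

Let $A\subseteq B\subseteq V$. Let $\mathcal T(A,B)$ be the set of triples $(s,p,q)$ of distinct vertices with $s\in A$ and $p,q\in B$. To each triple we associate the vector

$$\Delta^{s,p,q}=\chi^{sp}+\chi^{pq}-\chi^{sq}.$$

For $y\in\mathbb R_+^{E(B)}$ and $y'\in\mathbb R_+^{E(A)}$, write $y\to y'$ if there are multipliers $\theta\ge0$ with

$$y'+\sum_{T\in\mathcal T(A,B)}\theta_T\Delta^T\le y. \tag{1}$$

This system has $\binom{|B|}2$ constraints and at most $|A||B|^2$ multipliers. We will need Mader's splitting-off theorem.

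**Lemma 4** ([11]; see also [7])**.** *Let $v$ be a vertex of positive even degree in a multigraph, and suppose that no cut edge is incident with $v$. Then there are two edges $vp$ and $vq$ such that replacing them by $pq$ (or by nothing, if $p=q$) preserves the edge-connectivity between every two vertices other than $v$.*

**Lemma 5.** *(a) If $y\to y'$, then $\lambda_y(s,t)\ge\lambda_{y'}(s,t)$ for all distinct $s,t\in A$.*

*(b) For every rational $y\geq 0$ there is a rational $y'$ with $y\to y'$ and $\lambda_{y'}(s,t)=\lambda_y(s,t)$ for all distinct $s,t\in A$.*

*Proof.* A cut that separates $s$ from $q$ also separates $s$ from $p$ or $p$ from $q$. Hence $\Delta^T(\delta(S))\ge0$ for all $T$ and $S$, and (1) gives (a).

For (b), scale $y$ so that its entries are even integers, and regard it as a multigraph. All degrees are even, so there is no cut edge, and splitting off keeps the degrees even. Apply Lemma 4 repeatedly to isolate each vertex of $B\setminus A$ in turn. The resulting multigraph $y'$ on $A$ has the required connectivities.

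The edges of $y'$ come from edge-disjoint trails in $y$. The trail of an edge $st$ contains a path $Q$ with vertices $s=v_0,v_1,\dots,v_l=t$, and

$$\chi^{st}+\sum_{i=1}^{l-1}\Delta^{s,v_i,v_{i+1}}=\chi^Q .$$

Summing over the edges of $y'$ gives (1). Finally, undo the scaling. □

A *scheme* is a rooted tree with at least two nodes, in which each node $\nu$ carries a set $V_\nu\subseteq V$. The root carries $V$, the set of each child is contained in that of its parent, and each leaf carries a pair. Given a scheme, introduce a vector $y^\nu\in\mathbb R_+^{E(V_\nu)}$ for each node, with $y^{\mathrm{root}}=x$, and impose

$$y^\nu\to y^\mu\qquad\text{for each child $\mu$ of each node }\nu, \tag{2}$$

$$y^\mu_{st}\ge r_{st}\qquad\text{for each leaf $\mu$, where }V_\mu=\{s,t\}. \tag{3}$$

Each instance of (2) has its own multipliers.

**Lemma 6.** *A vector $(x,r)\ge0$ extends to a solution of (2)–(3) if and only if $\lambda_x(s,t)\ge r_{st}$ for every pair $st$ carried by a leaf.*

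*Proof.* Necessity follows by applying Lemma 5(a) along the path from the root to a leaf. For sufficiency, suppose first that $x$ is rational. Applying Lemma 5(b) from the root downward gives $y^\mu_{st}=\lambda_x(s,t)$ at each leaf. For general $x$, approximate $x$ from above by rational vectors. The set of extendable vectors is a projection of a polyhedron, and so it is closed. □

**Lemma 7.** *Let $D$ be a nonempty forest whose edges have $k$ ends in total. There is a scheme whose leaves carry the pairs of $D$ and for which (2)–(3) has size $O(n^2)\times O(kn^2)$, even if the $r_{st}$, $st\in D$, are variables.*

*Proof.* Give the root one child, and assign all of $D$ to it. A node with at least two assigned pairs has two children, which share those pairs as evenly as possible. Each node other than the root carries the ends of its assigned pairs.

Consider the nodes $j$ levels below the child of the root, where $j\le\lceil\log|D|\rceil$. There are at most $2^j$ of them, and each carries at most $2\lceil|D|/2^j\rceil\le4k/2^j$ vertices. The numbers of constraints and variables are therefore

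$$O\Big(n^2+\sum_j2^j(k/2^j)^2\Big)=O(n^2)\quad\text{and}\quad O\Big(kn^2+\sum_j2^j(k/2^j)^3\Big)=O(kn^2).\qquad\square$$

*Proof of Theorem 1 for $P(r)$.* Following Gomory and Hu [9], let $D$ be a maximum-weight spanning forest of the graph of positive requirements. If $r_{st}>0$, then $D$ contains an $s$–$t$ path all of whose pairs have requirement at least $r_{st}$. Every cut separating $s$ from $t$ separates one of these pairs. It thus suffices to enforce the requirements in $D$, and Lemmas 6 and 7 apply. □

Upper bounds on $x$, or a restriction to the edges of a given graph, add only $O(n^2)$ constraints.

*Proof of Theorem 2.* Let $V=[n]$ and $q=\lceil\log n\rceil$. A node at depth $j\le q$ is an ordered pair $(I,J)$ of dyadic subintervals of $[2^q]$ of length $2^{q-j}$. It carries $(I\cup J)\cap V$, and its children are obtained by halving both $I$ and $J$. We keep only those nodes for which there are distinct vertices $s\in I\cap V$ and $t\in J\cap V$.

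Every pair of vertices is then carried by a leaf, so Lemma 6 gives a formulation of $K_n$. At depth $j$ there are at most $4^j$ nodes, each carrying $O(n/2^j)$ vertices. They contribute $O(n^2)$ constraints and $O(n^3/2^j)$ variables. Summing over $j$ completes the proof. □

## 3 The cut formulation

A cut meets $D$ exactly when it meets a spanning forest of $D$. We may therefore assume that $D$ is a forest and take the scheme of Lemma 7.

For each child $\mu$ of a node $\nu$, introduce a vector $d^\mu\in\mathbb R_+^{E(V_\nu)}$. Put $d^{\mathrm{root}}=x$, and give each leaf $\mu$ a variable $z_\mu\ge0$. The constraints are

$$\sum_{\mu\text{ leaf}}z_\mu=1, \tag{4}$$

$$d^\mu_{st}\ge z_\mu\qquad\text{for each leaf $\mu$, where }V_\mu=\{s,t\}, \tag{5}$$

$$d^\mu_{sp}+d^\mu_{pq}\ge d^\mu_{sq}\qquad\text{for each child $\mu$ of $\nu$ and }(s,p,q)\in\mathcal T(V_\mu,V_\nu), \tag{6}$$

$$d^\nu_e\ge\sum_{\mu\text{ child of }\nu}d^\mu_e\qquad\text{for each non-leaf $\nu$ and }e\in E(V_\nu). \tag{7}$$

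*Proof of Theorem 1 for $C(D)$.* The count in Lemma 7 shows that (4)–(7) has $O(n^2)$ variables and $O(kn^2)$ constraints.

Fix $c\in\mathbb R^E_+$. Consider maximizing a real number $\rho$ subject to (2)–(3), with $y^{\mathrm{root}}=c$ and all requirements equal to $\rho$. By Lemma 6, the optimum is $\min_{st\in D}\lambda_c(s,t)$. This is also the minimum of $c\cdot x$ over $C(D)$.

Take the dual, with multipliers $d^\mu$ for (2) and $z_\mu$ for (3). The variable $\rho$ gives (4), and the variables $\theta$ give (6). The variables $y$ give (5), and give (7) at all non-leaf nodes except the root. The dual objective is $\sum_\mu c\cdot d^\mu$, summed over the children of the root. Since $c\ge0$, minimizing it is equivalent to minimizing $c\cdot x$ with (7) imposed at the root too.

The projection of (4)–(7) onto $x$ and the polyhedron $C(D)$ both lie in $\mathbb R^E_+$ and are closed under adding nonnegative vectors. They have the same minimum for every $c\ge0$, so they are equal. □

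The number of variables is optimal up to a constant factor, since $C(D)$ has dimension $\binom n2$.

## 4 The lower bound

We first isolate the three properties of a slack matrix that the proof needs and state a lower bound for every matrix with these properties. We then deduce Theorem 3. The proof of the matrix bound comes last.

### 4.1 Chain matrices

Fix $k\ge1$ and a set $W$ of $w\ge2$ elements. We consider matrices with the following rows and columns.

* A row is a triple $(\sigma,u,v)$, where $\sigma\in\{+,-,0\}^k$ and $u,v$ are distinct elements of $W$.
* A column is a triple $(i,Y,X)$, where $i\in[k]$, $Y\subseteq[i-1]$ and $X\subseteq W$.

We say that $X$ *splits* $(u,v)$ if $u\in X$ and $v\notin X$. We call $Y$ a *positive prefix of $\sigma$ at $i$* if, among the indices $j<i$ with $\sigma_j\ne0$, it contains exactly those with $\sigma_j=+$. A *negative prefix* is defined in the same way with $\sigma_j=-$. Indices with $\sigma_j=0$ are unrestricted. In particular, a positive or negative prefix remains one when coordinates of $\sigma$ are changed to $0$.

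A nonnegative matrix is a *chain matrix* if its entry in row $(\sigma,u,v)$ and column $(i,Y,X)$ satisfies the following conditions.

* **(C1)** If $\sigma_i=+$ and $Y$ is a positive prefix at $i$, the entry is $2$ when $X$ splits $(u,v)$, and $0$ otherwise.
* **(C2)** If $\sigma_i=-$, $Y$ is a negative prefix at $i$, and $X$ splits $(u,v)$, the entry is $0$.
* **(C3)** If $\sigma_i=0$ and $Y$ is a positive prefix at $i$, the entry is at most $4$.

**Theorem 8.** *Let $n\ge8$ and $k,w\le n$. Every chain matrix has nonnegative rank at least*

$$\frac{k\,w(w-1)}{10^7\log^3n}.$$

### 4.2 From formulations to chain matrices

We use the easy direction of Yannakakis's factorization theorem.

**Lemma 9** ([17])**.** *Suppose that a polyhedron has a formulation with $N$ inequalities. Take finitely many of its points and finitely many affine functions that are nonnegative on it. The matrix of values of these functions at these points has nonnegative rank at most $N+1$.*

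*Proof.* By Farkas's lemma, each function agrees, on the solution set of the formulation, with a nonnegative combination of the constant $1$ and the $N$ slacks. Evaluate these combinations at a fixed lift of each point. □

*Proof of Theorem 3.* Assume $n\ge9$. Let the pairs of $D$ be $a_1b_1,\dots,a_kb_k$. Choose one further vertex $o$, and let $W$ consist of the remaining $w\ge n/3-1$ vertices.

For a row $(\sigma,u,v)$, form the cycle that visits, in order:

1. $u$ and then $v$;
2. $a_j,b_j$ for each $j$ with $\sigma_j=+$, in increasing order of $j$;
3. $o$;
4. $b_j,a_j$ for each $j$ with $\sigma_j=-$, in decreasing order of $j$.

Let $x^{\sigma,u,v}$ give capacity $1$ to each edge of this cycle, and capacity $2$ to each edge $a_jb_j$ with $\sigma_j=0$. Every pair of $D$ has connectivity at least $2$. Hence $\frac12x^{\sigma,u,v}\in P(r)\cap[0,1]^E$.

To a column $(i,Y,X)$ associate the set

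$$S=\{a_i\}\cup\{a_j,b_j\mid j\in Y\}\cup X.$$

It separates $a_i$ from $b_i$, and separates no other pair of $D$. We claim that the nonnegative numbers $x^{\sigma,u,v}(\delta(S))-2$ form a chain matrix.

In case (C1), the terminals of $S$ on the cycle form an arc that begins just after $v$ and ends at $a_i$. Adding $v$, or both $u$ and $v$, leaves a single arc, while adding $u$ alone creates a second arc. The cut therefore has capacity $4$ if $X$ splits $(u,v)$, and $2$ otherwise.

In case (C2), the vertices of $S$ on the cycle form one arc from $a_i$ to $u$. The cut has capacity $2$.

In case (C3), $S$ meets the cycle in at most two arcs, and the edge $a_ib_i$ contributes $2$. The cut has capacity at most $6$. This proves the claim.

For $P(r)$ and $P(r)\cap[0,1]^E$, apply Lemma 9 to the points $\frac12x^{\sigma,u,v}$ and the functions $\xi\mapsto2\xi(\delta(S))-2$. For $C(D)$, apply it to the points $\chi^{\delta(S)}$ and the functions $\xi\mapsto x^{\sigma,u,v}\cdot\xi-2$. In each case Theorem 8 gives $N=\Omega(kn^2/\log^3n)$.

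Finally, a formulation of $K_n$ becomes one of $P(r)$ when equations fixing $r$ are added. Take $k=\lfloor n/3\rfloor$. □

### 4.3 Proofs

The idea is as follows. A rank-one term that contributes to (C1) must vanish on (C2). It might achieve this by involving only a few indices $i$, but then it contributes to few entries. It might instead rely on whether certain indices $j$ with $\sigma_j\ne0$ belong to $Y$. We defeat such a term by changing $O(\log n)$ coordinates of $\sigma$ to $0$. Condition (C3) ensures that, for a given $(u,v)$, only a short list of terms needs this treatment.

Throughout, a *random sign vector* has independent coordinates, equal to $+$, $-$ and $0$ with probabilities $\frac14$, $\frac14$ and $\frac12$. We say that $Y$ *disagrees* with $\sigma$ at $j$ if $\sigma_j=-$ and $j\notin Y$, or if $\sigma_j=+$ and $j\in Y$.

The first lemma is proved by a sequential coupling in the manner of Marton [12].

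**Lemma 10.** *Let $\mathcal B$ be a family of at least $\varepsilon2^m$ subsets of $[m]$, where $\varepsilon>0$. Let $\sigma$ be a random sign vector of length $m$, and let $h>0$. With probability at least $1-\varepsilon^{-1/2}2^{-h/25}$, some $Y\in\mathcal B$ disagrees with $\sigma$ in fewer than $h$ places.*

*Proof.* We construct $Y$ one coordinate at a time. At step $j$, let $q_j$ be the probability that a uniform member of $\mathcal B$ contains $j$, conditional on the decisions already made about $1,\dots,j-1$.

Call the step *balanced* if $\frac14\le q_j\le\frac34$. In a balanced step, include $j$ if $\sigma_j=-$, exclude it if $\sigma_j=+$, and include it with probability $2q_j-\frac12$ if $\sigma_j=0$. In an unbalanced step, ignore $\sigma_j$ and include $j$ with probability $q_j$.

In either case, $j$ is included with conditional probability $q_j$. So $Y$ is uniform on $\mathcal B$. The number of disagreements is at most the number $H$ of unbalanced steps.

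Let $\pi_j\in\{q_j,1-q_j\}$ be the conditional probability of the decision actually made at step $j$. Given the earlier steps, $(2\pi_j)^{-1/2}$ has expectation

$$c_j=\sqrt{q_j/2}+\sqrt{(1-q_j)/2}.$$

It follows that $\prod_j(2\pi_j)^{-1/2}c_j^{-1}$ has expectation $1$. We always have $c_j\le1$, and at an unbalanced step $c_j\le(1+\sqrt3)/\sqrt8<2^{-1/25}$. Moreover, $\prod_j\pi_j=1/|\mathcal B|$, so $\prod_j(2\pi_j)^{-1/2}\ge\varepsilon^{1/2}$. Hence $\mathbb E\,2^{H/25}\le\varepsilon^{-1/2}$, and Markov's inequality finishes the proof. □

Now fix a chain matrix and a nonnegative factorization of its entries,

$$\sum_{t=1}^N\alpha_t(\sigma,u,v)\,\beta_t(i,Y,X).$$

We call the indices $t$ *terms*. We may assume $N\le n^3$, since otherwise Theorem 8 holds. Put $h=400\log n$ and define

$$\mathcal B(t,i,u,v)=\{Y\subseteq[i-1]\mid\beta_t(i,Y,X)>0\text{ for some $X$ that splits }(u,v)\},$$

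$$J(t,u,v)=\{i\in[k]\mid|\mathcal B(t,i,u,v)|\ge n^{-11}2^{i-1}\}.$$

These sets do not depend on a sign vector.

Given $\sigma$ and $i$, let $\Pr_i$ and $\mathbb E_i$ refer to the following experiment: choose $Y$ uniformly among the positive prefixes of $\sigma$ at $i$, and independently choose a uniform subset $X$ of $W$.

**Lemma 11.** *There is a sign vector $\sigma$ for which the following hold, for all terms $t$, indices $i$ and distinct $u,v\in W$.*

*(a) If $i\notin J(t,u,v)$, then $\Pr_i[Y\in\mathcal B(t,i,u,v)]<n^{-4}$.*

*(b) If $i\in J(t,u,v)$, then some $Y\in\mathcal B(t,i,u,v)$ disagrees with $\sigma$ at fewer than $h$ indices of $[i-1]$.*

*(c) If $U$ is a union of $\ell\ge1$ of the sets $J(1,u,v),\dots,J(N,u,v)$ and $|U|\ge h\ell$, then at least $|U|/8$ indices $j\in U$ have $\sigma_j=-$.*

*(d) The set $I=\{i\mid\sigma_i=+\}$ has at least $k/8$ elements.*

*Proof.* Choose $\sigma$ at random. There are at most $n^6$ tuples $(t,i,u,v)$.

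For (a), a uniform positive prefix of a random $\sigma$ is a uniform subset of $[i-1]$. If $i\notin J(t,u,v)$, the probability in (a) therefore has expectation less than $n^{-11}$. By Markov's inequality and a union bound, (a) fails with probability at most $n^6n^{-7}=1/n$.

By Lemma 10, (b) fails with probability at most $n^6n^{11/2}n^{-16}\le n^{-4}$.

By Hoeffding's inequality, a fixed set $U$ as in (c) fails with probability at most $e^{-|U|/32}\le n^{-12\ell}$. So (c) fails with probability at most $n^2\sum_{\ell\ge1}n^{3\ell}n^{-12\ell}\le2n^{-7}$.

Finally, $k-|I|$ has mean $3k/4$, so (d) fails with probability at most $6/7$. For $n\ge8$, the four failure probabilities sum to less than $1$. □

Fix such a $\sigma$ for the rest of the section. For $i\in I$, put

$$m(t,i)=\mathbb E_i\,\beta_t(i,Y,X),\qquad m(t)=\sum_{i\in I}m(t,i).$$

Call $(t,i)$ *heavy* if $\Pr_i[\beta_t(i,Y,X)>0]\ge n^{-4}$, and *light* otherwise. We say that $(t,i)$ *forces* $(u,v)$ if it is heavy and $X$ splits $(u,v)$ in every outcome of the experiment with $\beta_t(i,Y,X)>0$.

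The *list* $L(u,v)$ consists of the terms $t$ such that

$$\sum_{i\in I:\ (t,i)\text{ forces }(u,v)}m(t,i)>\frac{m(t)}{32}. \tag{8}$$

**Lemma 12.** *Each term belongs to at most $128\log^2n$ lists.*

*Proof.* Let $(t,i)$ be heavy, and consider the outcomes with $\beta_t(i,Y,X)>0$. Let $A$ be the set of elements of $W$ that lie in $X$ in all these outcomes, and let $B$ be the set of those that lie in $X$ in none. Since $X$ is uniform, $n^{-4}\le2^{-|A|-|B|}$. Thus $(t,i)$ forces at most $|A||B|\le4\log^2n$ pairs.

The left side of (8), summed over all $(u,v)$, is therefore at most $4m(t)\log^2n$. If $m(t)>0$, the lemma follows. If $m(t)=0$, then $t$ belongs to no list. □

The next lemma constructs a row in which the listed terms are almost useless.

**Lemma 13.** *Fix distinct $u,v\in W$, and let $\ell=|L(u,v)|$. There are sets $T,U\subseteq[k]$ with $|T|\le h\ell$ and $|U|\le8h\ell$ that have the following property. Let $\sigma'$ be obtained from $\sigma$ by changing the coordinates in $T$ to $0$. Then every $t\in L(u,v)$ satisfies $\alpha_t(\sigma',u,v)=0$ or $J(t,u,v)\subseteq U$.*

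*Proof.* Begin with $T=\emptyset$ and all listed terms unmarked. Consider the indices in the order $i=k,k-1,\dots,1$. If $\sigma_i=-$ and $i\notin T$, do the following for each unmarked $t\in L(u,v)$ with $i\in J(t,u,v)$. Choose $Y\in\mathcal B(t,i,u,v)$ as in Lemma 11(b), add its places of disagreement to $T$, and mark $t$. Each term is marked at most once, so $|T|\le h\ell$ at the end.

Suppose that $t$ was marked at index $i$, using the set $Y$. All elements added to $T$ at that time or later are smaller than $i$. Hence $\sigma'_i=-$. The disagreements of $Y$ are in $T$, so $Y$ is a negative prefix of $\sigma'$ at $i$. There is an $X$ that splits $(u,v)$ and has $\beta_t(i,Y,X)>0$. By (C2), the entry in row $(\sigma',u,v)$ and column $(i,Y,X)$ is zero. Therefore $\alpha_t(\sigma',u,v)=0$.

Let $U$ be the union of the sets $J(t,u,v)$ over the listed terms that remain unmarked. Every $i\in U$ with $\sigma_i=-$ belongs to $T$, since otherwise such a term would have been marked at $i$. By Lemma 11(c), either $|U|\le h\ell$ or $|U|\le8|T|$. In both cases $|U|\le8h\ell$. □

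**Lemma 14.** *Every list has at least $k/(144h)$ terms.*

*Proof.* Fix $(u,v)$, and take $\ell$, $T$, $U$ and $\sigma'$ from Lemma 13. Write $\alpha_t=\alpha_t(\sigma',u,v)$, and let $G=I\setminus(T\cup U)$.

Every positive prefix of $\sigma$ is also a positive prefix of $\sigma'$. For $i\in I$, the sign $\sigma'_i$ is $+$ or $0$. So (C1) and (C3) give $\sum_t\alpha_tm(t,i)\le4$, and hence

$$\sum_t\alpha_tm(t)\le4|I|. \tag{23}$$

Now let $i\in G$. Then $\sigma'_i=+$. A uniform $X$ splits $(u,v)$ with probability $\frac14$, so (C1) gives

$$\sum_t\alpha_tm(t,i)=\tfrac12 .$$

In every outcome of the experiment, $\alpha_t\beta_t(i,Y,X)\le2$. The terms for which $(t,i)$ is light therefore contribute at most $2Nn^{-4}\le\frac14$ to this sum. The terms for which $(t,i)$ is heavy contribute at least $\frac14$.

Consider a term with $(t,i)$ heavy and $\alpha_t>0$. By the zeros in (C1), $X$ splits $(u,v)$ in every outcome with $\beta_t(i,Y,X)>0$. Thus $(t,i)$ forces $(u,v)$. In those outcomes we also have $Y\in\mathcal B(t,i,u,v)$, so Lemma 11(a) gives $i\in J(t,u,v)$. Since $i\notin U$ and $\alpha_t>0$, Lemma 13 shows that $t\notin L(u,v)$.

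Sum over $i\in G$. Using the failure of (8) for unlisted terms, and then the bound $\sum_t\alpha_tm(t)\le4|I|$, we obtain

$$\frac{|G|}4\le\sum_{t\notin L(u,v)}\alpha_t\sum_{i\in I:\ (t,i)\text{ forces }(u,v)}m(t,i)\le\frac1{32}\sum_t\alpha_tm(t)\le\frac{|I|}8 .$$

So $|G|\le|I|/2$. With Lemma 11(d), this gives

$$9h\ell\ge|T|+|U|\ge|I|-|G|\ge k/16.\qquad\square$$

*Proof of Theorem 8.* There are $w(w-1)$ lists. Counting their members by Lemmas 12 and 14 gives

$$w(w-1)\,\frac{k}{144\cdot400\log n}\le128N\log^2n.$$

Since $144\cdot400\cdot128<10^7$, the theorem follows. □

## 5 Prize-collecting tours

In the prize-collecting traveling salesman problem [1], a tour must visit a depot $o$ but may skip other vertices. The usual relaxation (see [2]) has a variable $x_e\ge0$ for each edge and a variable $y_i\in[0,1]$ for each vertex. It enforces connectivity through the constraints

$$x(\delta(S))\ge2y_i\qquad\text{for all }i\in S\subseteq V\setminus\{o\}. \tag{24}$$

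**Theorem 15.** *These connectivity constraints have an $O(n^2)\times O(n^3)$ formulation. Conversely, let $Q$ be any polyhedron that satisfies them and contains the edge and vertex incidence vector $(x,y)$ of every cycle through $o$. Then every formulation of $Q$ has $\Omega(n^3/\log^3n)$ inequalities.*

*Proof.* The constraints say that $\lambda_x(o,i)\ge2y_i$ for every $i\ne o$. For the upper bound, apply Lemmas 6 and 7 to the star centered at $o$, with $r_{oi}=2y_i$.

For the lower bound, take disjoint sets $[k]$ and $W$ in $V\setminus\{o\}$, with $k=w=\lfloor(n-1)/2\rfloor$. To a row $(\sigma,u,v)$ associate the cycle that visits $u$, $v$, the indices of sign $+$ in increasing order, $o$, and the indices of sign $-$ in decreasing order. To a column $(i,Y,X)$ associate the function $x(\delta(S))-2y_i$, where $S=\{i\}\cup Y\cup X$.

In case (C1), $y_i=1$, and $S$ meets the cycle in two arcs if $X$ splits $(u,v)$ and in one arc otherwise. In case (C2), $y_i=1$ and there is one arc. In case (C3), $y_i=0$ and there are at most two arcs. The values thus form a chain matrix, and Lemma 9 and Theorem 8 apply. □

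In particular, adding degree equations or other valid inequalities cannot bring the size of this relaxation below $\Omega(n^3/\log^3 n)$.

## 6 Concluding remarks and open questions

Splitting-off handles arbitrary pairwise requirements with the same $O(n^2)\times O(n^3)$ dimensions that Carr et al. obtained for global connectivity. For pairwise requirements, this total size is optimal in the worst case up to $O(\log^3n)$. Can that factor be removed? Two logarithms arise in Lemma 12 and one in Lemma 13. Can the logarithm in Theorem 2 be removed as well?

Our lower bound concerns exact formulations, since the proof uses the zeros in (C1) and (C2). It does not rule out smaller programs that approximate $P(r)$ within a constant factor.

The proof also needs feasible solutions with many components, because a pair taken off the cycle must be free to lie on either side of a cut. It therefore does not apply to global minimum cut, or to Steiner cuts with a single terminal set. We leave open whether those polyhedra also require size $n^{3-o(1)}$.
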